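# How Wide Must the Trust Region Be? The Optimal Clip for Exact Group-Relative Updates on Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence Proximal Policy Optimization (DPPO) widens the trust region of low-probability tokens. We determine how much widening is necessary, and how much any redesign can gain, in a model with a single decision. Rewards are Bernoulli with a unique best token, and each round draws a group of $G$ samples. The empirical surrogate is then maximized exactly within fixed convex per-token limits, with unsampled tokens held fixed.

Let $\lambda$ and $\Lambda$ be the smallest and largest probability ratios allowed to a very rare token. Regret after $n$ rounds is polynomially sublinear on every instance **if and only if**
$$\lambda>0,\qquad 1/\lambda+(G-1)/\Lambda\ge G,\qquad \Lambda\lambda^{G-1}\ge1 .$$
At $G=16$ this requires an upper ratio above $10^{18}$. Both Binary variants of DPPO fail the first condition. For regions that pass, we give a regret exponent that is valid for every vocabulary size and exact for two tokens. For $G\ge3$, one pair of limits, approximately $(1/G,\,G^{G-1})$, minimizes this exponent simultaneously on all instances whose two best tokens are close. Adding the floor $\pi\ge\mu/G$ to DPPO repairs it in this model, and is asymptotically optimal as $G$ grows.

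## 1. Introduction

Reinforcement learning for large language models (LLMs) commonly scores each response against the others in its group (Shao et al., 2024), and uses a clip or a mask to limit the resulting update. PPO limits the probability ratio of the sampled token (Schulman et al., 2017). Qi et al. (2026) argue that this leaves rare tokens too little room. Their method, DPPO, instead limits a Binary total variation (TV) or KL divergence. In their experiments, relaxing only the upper limit keeps entropy high with little gain, relaxing only the lower limit ends in entropy collapse, and relaxing both works best.

These findings raise a quantitative question. How far must each limit be relaxed, and what is the best that any pair of limits can achieve?

Population improvement bounds do not answer this, because the difficulty comes from sampling. A rare token almost always appears just once in a group that contains it. If the update runs to the boundary of the trust region, that one noisy reward decides which limit the token reaches. The limits must allow a good token to recover from bad luck, while letting a bad token stay rare despite good luck.

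We solve this problem for exact updates at a single decision with Bernoulli rewards (Section 2). There are three contributions.

- **Characterization.** We identify all fixed convex per-token trust regions with polynomially sublinear regret. Standard ratio limits are excluded for $G\ge3$, and Binary-TV and Binary-KL are excluded for every $G$.
- **Regret exponent.** For every remaining region we prove an upper bound whose exponent does not depend on the vocabulary size, and a matching lower bound on two tokens.
- **Optimal region.** For $G\ge3$ we find the limits that minimize this exponent on close instances. DPPO with a ratio floor of $1/G$ comes near this optimum.

All of our lower bounds use two tokens. There the Binary, Top-K and full divergences coincide, so a more accurate divergence estimate cannot avoid them.

## 2. Background

### 2.1 Group-Relative Updates

An *instance* consists of a vocabulary $\mathcal A=\{1,\dots,V\}$ with $V\ge2$ and success probabilities
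$$1>q_1>q_2\ge\dots\ge q_V>0 .$$
One may read $q_a$ as the chance that a fixed continuation policy earns reward 1 after token $a$.

Fix a group size $G\ge2$ and any initial policy $\pi_0$ with full support. In round $t$, the rollout policy $\mu=\pi_t$ draws independent tokens $y_1,\dots,y_G$, which receive independent rewards $R_i\sim\mathrm{Ber}(q_{y_i})$. With $\hat A_i=R_i-\frac1G\sum_kR_k$, the empirical surrogate is
$$\hat L_\mu(\pi)=\sum_{a\text{ sampled}}S_a\frac{\pi(a)}{\mu(a)},\qquad S_a=\sum_{i:\,y_i=a}\hat A_i .$$
We measure performance by
$$\mathrm{Reg}(n)=\mathbb E\sum_{t<n}\big(1-\pi_t(1)\big),$$
which equals the expected lost reward up to instance-dependent constant factors.

### 2.2 Per-Token Trust Regions

A *region* is a continuous convex function $\ell:[0,1]\to[0,1]$ with $\ell(p)<p$ for $0<p<1$. A token of probability $p$ may move within $[\ell(p),u(p)]$, where $u(p)=1-\ell(1-p)$. The same lower limit thus applies to a token and to its complement, as in DPPO's Binary approximation.

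The *slopes* of the region are
$$\lambda=\lim_{p\downarrow0}\frac{\ell(p)}p\in[0,1),\qquad \Lambda=\lim_{p\downarrow0}\frac{u(p)}p\in(1,\infty].$$
By convexity these limits exist, and $\lambda p\le\ell(p)\le u(p)\le\Lambda p$ for $p>0$. The main examples are as follows.

- **Ratio limits** $[\lambda,\Lambda]$ correspond to $\ell(p)=\max\{\lambda p,\,1-\Lambda(1-p)\}$.
- **Binary-TV** with threshold $\delta\in(0,1)$ has $\ell(p)=(p-\delta)_+$ and slopes $(0,\infty)$.
- **Binary-KL** has $\ell(p)=\min\{x:\mathrm{kl}(p\|x)\le\delta\}$, where $\mathrm{kl}$ is the Bernoulli KL divergence. This is a region because $\mathrm{kl}$ is jointly convex and lower semicontinuous. Its slopes are also $(0,\infty)$, since $\mathrm{kl}(p\|rp)\to0$ as $p\downarrow0$ for each fixed $r>0$.

### 2.3 Exact Updates

The next policy solves
$$\max_\pi\ \hat L_\mu(\pi)\quad\text{s.t.}\quad
\begin{cases}\ell(\mu(a))\le\pi(a)\le u(\mu(a)),&a\text{ sampled},\\ \pi(a)=\mu(a),&\text{otherwise},\end{cases}\tag{1}$$
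over probability vectors $\pi$. If every $S_a$ is zero, the policy is unchanged. Other ties are broken by any fixed measurable rule. Dividing the advantages by their standard deviation does not affect (1).

For two tokens, (1) is the limit of gradient flow under the mask
$$M_i=0\iff\big(\hat A_i>0,\ \pi(y_i)>u(\mu(y_i))\big)\ \text{ or }\ \big(\hat A_i<0,\ \pi(y_i)<\ell(\mu(y_i))\big),\tag{2}$$
which for the Binary regions is DPPO's mask. To see this, write $p=\mu(1)$. While $\pi(1)\in[\ell(p),u(p)]$, nothing is masked and the derivative in $\pi(1)$ is $S_1/(p(1-p))$. Beyond either endpoint, every term that points outward is masked.

Our model therefore describes the regime in which the trust region, rather than the learning rate, ends the update. By "ratio limits" we always mean enforced limits. PPO's clipped loss does not strictly enforce them (Wang et al., 2020).

## 3. Trust Regions Under Group Sampling

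Suppose a token with success probability $q$ appears once, among $G-1$ samples with mean reward $b$. Its advantage is negative with probability $v$ and positive with probability $w$, where
$$v=(1-q)\big(1-(1-b)^{G-1}\big),\qquad w=q\big(1-b^{G-1}\big).$$
Let $d(q,b)=v/(v+w)$. This is strictly decreasing in $q$ and strictly increasing in $b$. Put
$$d_1=d(q_1,q_2),\qquad d_2=d(q_2,q_1).$$
On the diagonal,
$$\frac{d(q,q)}{1-d(q,q)}=\frac{\sum_{i=0}^{G-2}(1-q)^i}{\sum_{i=0}^{G-2}q^i}.\tag{3}$$
So $d(q,q)$ lies in $[1/G,\,1-1/G]$, and tends to the left and right endpoints as $q\to1$ and $q\to0$ respectively. Since $d_1<d(q_2,q_2)<d_2$,
$$d_1<d_2,\qquad d_1<1-1/G,\qquad d_2>1/G .\tag{4}$$

Call a region **admissible** if $\lambda>0$ and
$$\frac1\lambda+\frac{G-1}{\Lambda}\ge G,\tag{A}$$
$$\Lambda\lambda^{G-1}\ge1 .\tag{B}$$

**Theorem 3.1 (Admissibility Is Necessary).** *Consider update (1) with $G\ge2$.*

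1. *If $\lambda=0$, then $\mathrm{Reg}(n)\ge n^{1-o(1)}$ on every two-token instance. If moreover $\ell(p)=0$ for some $p>0$, then $\mathrm{Reg}(n)=\Omega(n)$ on every two-token instance.*
2. *If $\lambda>0$ and (A) or (B) fails, then $\mathrm{Reg}(n)=\Omega(n)$ on some two-token instance.*

To state the converse, suppose $\lambda>0$ and define
$$\Psi(\theta,d)=d\lambda^{-\theta}+(1-d)\Lambda^{-\theta},\qquad\theta>0,$$
with $\infty^{-\theta}=0$. For each $d\in(0,1)$, convexity gives a unique $\kappa(d)\ge0$ such that $\Psi<1$ for $0<\theta<\kappa(d)$ and $\Psi>1$ for $\theta>\kappa(d)$. The function $\kappa$ is nonincreasing, and $\kappa(d)>0$ exactly when $\lambda^d\Lambda^{1-d}>1$. Write $\kappa_i=\kappa(d_i)$.

**Theorem 3.2 (Regret Exponent).** *Consider update (1) with $G\ge2$ and an admissible region. On every instance,*
$$\mathrm{Reg}(n)\le n^{\gamma+o(1)},\qquad\text{where}\quad\gamma=\kappa_2+(1-\kappa_1)_+<1 .$$
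*On every two-token instance, $\mathrm{Reg}(n)=n^{\gamma+o(1)}$.*

Here $n\to\infty$ with the instance, initial policy, region and $G$ fixed. Together, the two theorems say that a region has regret $O(n^{1-c})$ on every instance, with $c>0$ depending on the instance, exactly when it is admissible.

The exponent has a simple interpretation. The runner-up becomes rare and returns about $n^{\kappa_2}$ times before it falls too far to be sampled again. Each return gives the best token a chance of about $n^{-\kappa_1}$ of falling equally far, which costs order $n$. The proofs are in Appendices A and B.

## 4. The Optimal Trust Region

### 4.1 The Narrowest Admissible Limits

For $G\ge3$, let $x_G$ be the unique root greater than 1 of
$$x+(G-1)x^{1-G}=G .$$
It lies in $(G-1,G)$.

Call an instance **close** if $1/G\le d_1$ and $d_2\le1-1/G$. By (3), this holds whenever $q_1$ is near enough to a given $q_2$. It also holds for any fixed instance once $G$ is large, because $d_i\to1-q_i$.

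**Theorem 4.1 (Optimal Limits).** *Let $G\ge3$, $\lambda^\star=1/x_G$ and $\Lambda^\star=x_G^{G-1}$.*

1. *The slopes $(\lambda^\star,\Lambda^\star)$ are admissible. Every admissible region has $\lambda\le\lambda^\star$ and $\Lambda\ge\Lambda^\star$.*
2. *On every close instance, these slopes minimize $\gamma$ over all admissible regions.*
3. *For fixed $q_1,q_2$, their exponent $\gamma^\star$ satisfies*
$$\lim_{G\to\infty}(1-\gamma^\star)\log G=\log\frac{1-q_2}{1-q_1}.$$

Combined with Section 3, this limits every redesign within our class. **Under update (1), a region either has linear regret on some two-token instance, or has regret at least $n^{\gamma^\star-o(1)}$ on every close two-token instance.**

| $G$ | $\lambda^\star$ | $\Lambda^\star$ |
|---|---|---|
| 3 | $(\sqrt3-1)/2\approx0.37$ | $4+2\sqrt3\approx7.5$ |
| 8 | $\approx1/8$ | $\approx2.1\times10^6$ |
| 16 | $\approx1/16$ | $\approx1.2\times10^{18}$ |

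The last two rows are the group sizes in the large-scale experiments of Qi et al. (2026). Only the slopes matter for the exponent. Intersecting these ratio limits with a Binary-TV or Binary-KL region of any positive threshold leaves the slopes unchanged, so common tokens can still be tightly constrained.

### 4.2 DPPO with a Ratio Floor

A simpler modification replaces DPPO's lower limit by
$$\ell_G(p)=\max\{\ell(p),\,p/G\}.$$
In the mask (2), this additionally blocks a negative update when $\pi(y_i)<\mu(y_i)/G$, and a positive update when $1-\pi(y_i)<(1-\mu(y_i))/G$. It introduces no new hyperparameter.

**Corollary 4.2 (Floored DPPO).** *Let $\ell$ be Binary-TV or Binary-KL. Then $\ell_G$ is admissible, with exponent*
$$\gamma=\frac{\max\{\log(1/d_2),\ \log(Gd_1/d_2)\}}{\log G}<1 .$$
*Any floor $rp$ with $1/G<r<1$ gives linear regret on some two-token instance. For $G\ge3$ and a close instance,*
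$$\frac{1-\gamma}{1-\gamma^\star}\ge\frac{\log(G-1)}{2\log G}.$$
*For a fixed instance, the left side tends to 1 as $G\to\infty$.*

Theorem 4.1 and Corollary 4.2 are proved in Appendix C.

## 5. Analysis of Existing Trust Regions

### 5.1 Ratio Limits

The two conditions exclude different failures. If (A) fails, there is an instance on which the worse token keeps returning and retains substantial probability for a constant fraction of rounds. If (B) fails, there is an instance on which the best token stays rare forever with positive probability. These behaviors resemble the high entropy and the entropy collapse that Qi et al. report for one-sided relaxations. We do not claim that the model explains those experiments.

The Clip-Higher limits $[0.8,1.28]$ of Yu et al. (2025) satisfy (A) and (B) at $G=2$. By Theorem 4.1 they are inadmissible for every larger group.

**Takeaway 1:** Under exact updates with $G\ge3$, both limits must be relaxed far beyond their usual values. The upper ratio must exceed $(G-1)^{G-1}$.

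### 5.2 Divergence Limits

The Binary regions give enough upward room, but they have $\lambda=0$. For example, take $G=8$ and two tokens with $q=(0.7,0.3)$, so that $d_1\approx0.282$ and $d_2\approx0.718$. Our theorems give the following rates for every threshold $\delta\in(0,1)$.

| Region | Regret |
|---|---|
| Binary-TV | $\Omega(n)$ |
| Binary-KL | at least $n^{1-o(1)}$ |
| Either one with floor $1/8$ | exponent $\approx0.55$ |
| Optimal limits | exponent $\approx0.53$ |

**Takeaway 2:** Under exact updates, the lower ratio must stay positive. For DPPO, the tightest admissible floor is exactly $1/G$.

## 6. Related Work

### 6.1 Probability-Dependent Limits

Wang et al. (2019) derived token-dependent clipping ranges from a KL constraint. They also studied updates that run to the clipping boundary, on bandits with deterministic rewards, and our idealization follows theirs. Qi et al. (2026) introduced the Binary masks and compared the two directions of relaxation. BandPO (Li et al., 2026) obtains per-token intervals from general $f$-divergences and computes their limits for rare tokens. These works construct particular regions. Our results classify all convex regions of this form by their regret and optimize over the class.

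Li et al. (2025) and Mao et al. (2026) refine improvement bounds for long responses. Huang et al. (2026) analyze a stylized clipped PPO with a KL penalty. We study a different question, the cumulative effect of hard limits when the group size stays fixed.

### 6.2 Stochastic Policy Optimization on Bandits

The closest lower bound we know is due to Lazić et al. (2021). They show that exact TRPO (Schulman et al., 2015) with a fixed radius has linear regret on a noisy two-armed bandit. For group-relative advantages, our theorems locate the boundary of this kind of failure. They show that some fixed regions avoid it, and identify the best of them.

Premature commitment under on-policy sampling is studied by Chung et al. (2021) and Mei et al. (2021). Softmax policy gradient attains logarithmic regret with a sufficiently small gap-dependent learning rate (Baudry et al., 2025; Lattimore, 2026). Such updates do not run to a boundary and are outside our lower bounds.

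The idea of learning by making the correct extreme state harder to leave than the incorrect one goes back to work on finite-memory bandits (Cover and Hellman, 1970). Our $\kappa$ is the classical Cramér–Lundberg exponent of a random walk, and the drift estimates below are standard Foster–Lyapunov arguments.

## 7. Conclusion

For exact group-relative updates at a single decision, two slopes determine whether a fixed convex trust region learns at a polynomial rate. The necessary upper ratio is enormous, which supports DPPO's treatment of successful rare tokens. The lower ratio should remain positive, and on close instances its best value is about $1/G$.

The results are asymptotic, with constants that may depend on the vocabulary size, and the matching lower bound is proved for two tokens. We have not treated shared parameters, learned continuations, time-varying limits or a bounded number of gradient steps. Whether the floor helps in LLM training remains untested.

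## Appendix A. Dynamics of a Rare Token

### A.1 Notation and Elementary Facts

Positive constants $c,C$ may change from line to line. They may depend on the instance, the region, $G$ and any fixed thresholds or exponents. They do not depend on $n$ or on the current policy. Throughout, $n\ge2$.

**Restricted processes.** For $U\subseteq\mathcal A$, the *$U$-process* draws each group from $\pi_t(\cdot\mid U)$ and applies (1). It conserves $\pi_t(U)$. If $U$ has a unique best token $a$, put
$$\mathrm{Reg}^U_\mu(n)=\mathbb E\Big[\sum_{t<n}\big(1-\pi_t(a\mid U)\big)\ \Big|\ \pi_0=\mu\Big].$$
Call $U$ *solved* if, for every $\eta>0$, we have $\mathrm{Reg}^U_\mu(n)/n\to0$ uniformly over $\mu$ with $\mu(a)\ge\eta$. Singletons are solved.

**Trials.** A *trial of $a$* is a round in which $a$ is sampled and the rewards are not all equal. A token's probability changes only at its trials. If $a\in U$ and $\mu(U)\ge\eta$, then
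$$c\,\mu(a)\le\Pr(\text{trial of }a)\le C\mu(a).\tag{5}$$
The upper bound is a union bound. The lower bound comes from the event $y_1=a$, $R_1=1$, $R_2=0$.

**Transfers.** Let $s(p)=p-\ell(p)$, so that $u(p)-p=s(1-p)$. The function $s$ is concave and positive on $(0,1)$, hence
$$s(x)\ge c\min\{x,1-x\}.\tag{6}$$
Suppose that distinct tokens $a,a'$ are sampled. If $S_a/\mu(a)$ is strictly the smallest coefficient among the sampled tokens, then
$$\mu(a)-\pi(a)\ge\min\{s(\mu(a)),\,s(1-\mu(a'))\}.\tag{7}$$
Indeed, at a maximizer either $a$ is at its lower limit or all other sampled tokens are at their upper limits. In the same way, if the coefficient is strictly the largest, then
$$\pi(a)-\mu(a)\ge\min\{s(1-\mu(a)),\,s(\mu(a'))\}.\tag{8}$$

**Clean trials.** A trial consisting of one copy of $j$ and $G-1$ copies of $a$ is a *clean loss* for $j$ if $j$ has reward 0, and a *clean win* otherwise.

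**Lemma A.1 (Reaching a Fixed Level).** *Fix distinct $a,j\in U$ and $\eta,\sigma>0$. From any $\mu$ with $\mu(a)\ge\eta$, with probability at least $c$ the $U$-process reaches, within $C$ rounds, a policy with $\pi(j)\le\sigma$ and $\pi(a)\ge\eta$.*

*Proof.* While $\mu(j)>\sigma$ and $\mu(a)\ge\eta$, a clean loss has probability at least $c$. By (7), it moves mass at least $\min_{[\sigma,1-\eta]}s>0$ from $j$ to $a$. A bounded number of consecutive clean losses therefore suffices. ∎

### A.2 One Trial

**Lemma A.2 (Limiting Ratio).** *Let $a\in U$, $\mu(U)\ge\eta$ and $p=\mu(a)>0$. Let $b$ be the mean reward under $\mu(\cdot\mid U\setminus\{a\})$. For every continuous real function $f$ on the compact interval $[\lambda,\Lambda]\subseteq[0,\infty]$,*
$$\mathbb E\big[f(\pi(a)/p)\mid\text{trial of }a\big]=d(q_a,b)f(\lambda)+\big(1-d(q_a,b)\big)f(\Lambda)+o(1)$$
*as $p\to0$, uniformly in $\mu$.*

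*Proof.* Condition on $a$ being sampled. With probability $1-O(p)$ it appears exactly once. Given this, the other samples are independent draws from $\mu(\cdot\mid U\setminus\{a\})$. With probability $1-O(\sqrt p)$, all of them have mass at least $\sqrt p$. Call such a group typical.

A typical trial in which $a$ fails has conditional probability $v+O(\sqrt p)$, and one in which $a$ succeeds has conditional probability $w+O(\sqrt p)$. Here $v,w$ are evaluated at $(q_a,b)$, and $v+w\ge c$.

In a typical trial, $|S_a|/p\ge1/(Gp)$, while all other coefficients have magnitude at most $G/\sqrt p$. So for small $p$, the coefficient of $a$ is strictly the smallest if $a$ fails and strictly the largest if it succeeds. Any other sampled token $a'$ has $\mu(a')\in[\sqrt p,1-p]$.

If $a$ fails, then (6), (7) and concavity show that it loses at least $\min\{s(p),c\sqrt p\}$. This equals $s(p)$ for small $p$, so $\pi(a)/p=\ell(p)/p\to\lambda$.

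If $a$ succeeds, then (6), (8) and concavity give $\pi(a)/p\ge\min\{u(p)/p,\,c/\sqrt p\}\to\Lambda$. The ratio always lies in $[\lambda,\Lambda]$, where $f$ is bounded and continuous, so the claim follows. ∎

### A.3 Recovery

**Lemma A.3 (Time Spent Rare).** *Let $\lambda>0$, $\eta>0$, $a\in U$ and $0<\theta<1$. Suppose that $\Psi(\theta,d(q_a,q_{a'}))<1$ for every $a'\in U\setminus\{a\}$. For every sufficiently small $\sigma>0$ the following holds. If $\mu(U)\ge\eta$ and $\lambda\sigma\le\mu(a)\le\sigma$, then the time $T=\inf\{t:\pi_t(a)>\sigma\}$ in the $U$-process started at $\mu$ satisfies*
$$\mathbb E\min\{T,n\}\le Cn^{1-\theta}.$$

*Proof.* Write $X_t=\pi_t(a)$. Apply Lemma A.2 with $f(r)=r^{-\theta}$. Since $d(q_a,b)$ increases in $b$, the hypothesis and (5) give, for small $\sigma$ and $t<T$,
$$\mathbb E[X_{t+1}^{-\theta}\mid\pi_t]\le X_t^{-\theta}-cX_t^{1-\theta}.$$
Summing shows that $\mathbb E X_{t\wedge T}^{-\theta}\le C$ for all $t$, and that $\mathbb E\sum_{t<T}X_t^{1-\theta}\le C$.

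By the second bound, the expected number of times $t<T$ with $X_t\ge1/n$ is at most $Cn^{1-\theta}$. By the first bound and Markov's inequality, $\Pr(t<T,\ X_t<1/n)\le Cn^{-\theta}$. Summing the latter over $t<n$ completes the proof. ∎

### A.4 Descent

In the next lemma, set $\kappa\equiv0$ when $\lambda=0$.

**Lemma A.4 (A Long Descent).** *Let $j\in U$, and suppose that $U\setminus\{j\}$ is solved, with best token $a$. Fix $\eta>0$ and $\theta>\kappa(d(q_j,q_a))$. From any $\mu$ with $\mu(a)\ge\eta$, with probability at least $cn^{-\theta}$ the $U$-process satisfies both of the following:*

- *token $j$ has at most $C\log n$ trials in the first $n$ rounds;*
- *$\pi_t(j)<1/2$ for all $C\le t\le n$.*

*Proof.* Write $d=d(q_j,q_a)$. We choose a small $\sigma\le\eta/(2G)$ below. Call a policy *good* if $\mu(U)\ge\eta$, $\mu(a)\ge\eta/2$ and $p=\mu(j)\le\sigma$. A token of probability zero is never sampled again, so we may stop the construction successfully if $p$ reaches zero.

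*Step 1: the next trial.* Start from a good policy, and let $T$ be the first round in which $j$ is sampled. Until then, $j$ is sampled in each round with the constant probability $h=1-(1-p/\mu(U))^G$. Given $T=t$, the policy $\pi_t$ therefore has the law of the $(U\setminus\{j\})$-process at time $t$. Summation by parts gives
$$\mathbb E\big[1-\pi_T(a\mid U\setminus\{j\})\big]=h^2\sum_{m\ge1}(1-h)^{m-1}\,\mathrm{Reg}_\mu^{U\setminus\{j\}}(m).$$
Since $U\setminus\{j\}$ is solved, for every $\epsilon>0$ the regret on the right is at most $\epsilon m+C_\epsilon$, uniformly over good policies. The right side is then at most $\epsilon+C_\epsilon h$, so it tends to zero uniformly as $p\to0$.

Thus, with probability $1-o(1)$, we have $\pi_T(a)\ge3\eta/4$ and the group in round $T$ consists of one $j$ and $G-1$ copies of $a$. Given this, the round is a clean loss with probability $v$ and a clean win with probability $w$, evaluated at $(q_j,q_a)$. Otherwise it is not a trial, and the policy is again good with the same $p$.

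Let $P$ be the infimum, over good policies with this $p$, of the probability that the next trial of $j$ is a clean loss at a policy with $\pi(a)\ge3\eta/4$. The Markov property gives
$$P\ge(1-o(1))\big(v+(1-v-w)P\big),$$
so $P\ge d-o(1)$. The same argument gives the lower bound $1-d-o(1)$ for a clean win.

Fix any $\lambda'>\lambda$. For small $\sigma$, such a loss gives $\pi(j)=\ell(p)\le\lambda'p$, by (7) and concavity of $s$. If $\Lambda<\infty$, such a win gives $\pi(j)\le\Lambda p$. In both cases $\pi(a)\ge\eta/2$ afterwards.

*Step 2: a block of trials.* We claim that there are integers $i\ge1$ and $k\ge0$, a number $\lambda'>\lambda$ and a small $\epsilon>0$ such that
$$r:=(\lambda')^i\Lambda^k<1,\qquad\binom{i+k}{i}(d-\epsilon)^i(1-d-\epsilon)^k\ge r^\theta,\tag{9}$$
where $\Lambda^0=1$.

If $\lambda=0$ or $\Lambda=\infty$, then $d>\lambda^\theta$, and we take $i=1$, $k=0$.

Otherwise $\Psi(\theta,d)>1$, so $\Psi(\theta,d)^m>m+1$ for some integer $m$. One of the $m+1$ terms in the binomial expansion then exceeds 1. That is,
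$$\binom{i+k}{i}d^i(1-d)^k>(\lambda^i\Lambda^k)^\theta$$
for some $i+k=m$. The left side is at most 1, so $\lambda^i\Lambda^k<1$, and (9) follows by continuity.

Choose $\sigma$ small enough for Step 1 to apply with this $\epsilon$ and $\lambda'$. Start from a good policy with $p\le\sigma/\Lambda^k$. Any ordering of $i$ such losses and $k$ such wins leaves the policy good after each trial, and multiplies $p$ by at most $r$. By (9), one of these orderings occurs with probability at least $r^\theta$.

*Step 3: repetition.* By Lemma A.1, with probability at least $c$ we reach a good policy with $p\le\sigma/\Lambda^k$ within $C$ rounds. Then $\lceil\log n/\log(1/r)\rceil$ consecutive blocks occur with probability at least $r^\theta n^{-\theta}$. Throughout these blocks $\pi(j)\le\sigma$, and at their end $\pi(j)\le\sigma/n$.

After that, $j$ goes unsampled for $n$ further rounds with probability at least $1-G\sigma/\eta\ge1/2$. Both conclusions hold on the intersection of these events. ∎

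## Appendix B. Proofs of the Regret Bounds

### B.1 Proof of Theorem 3.1

Let $V=2$.

*The case $\lambda=0$.* Apply Lemma A.4 with $j=1$ and $a=2$. For every $\theta>0$ it gives
$$\mathrm{Reg}(n)\ge cn^{-\theta}(n-C)/2 .$$
Now suppose also that $\ell(\sigma)=0$ for some $\sigma>0$. By Lemma A.1 followed by one more clean loss, $\pi(1)$ reaches zero within boundedly many rounds with positive probability. It then stays zero, so regret is linear.

*The case where (A) fails.* Here $\Psi(1,1/G)<1$. By (3) and continuity, we can take $q_2$ near 1 and $q_1$ slightly larger so that $\Psi(1,d_2)<1$. Put $X_t=\pi_t(2)$. By Lemma A.2 and (5), there is $\sigma>0$ such that
$$\mathbb E[1/X_{t+1}-1/X_t\mid\pi_t]\le-c\qquad\text{when }X_t\le\sigma .$$
When $X_t>\sigma$, this drift is at most $1/(\lambda\sigma)$. Hence
$$0\le\mathbb E[1/X_n]\le1/X_0-cn+C\,\mathbb E\,\#\{t<n:X_t>\sigma\}.$$
Each round counted on the right contributes at least $\sigma$ to regret, so $\mathrm{Reg}(n)=\Omega(n)$.

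*The case where (B) fails.* Here $\Lambda<\infty$. By (3), we can take $q_2$ near 0 and $q_1$ slightly larger so that
$$d_1\log\lambda+(1-d_1)\log\Lambda<0 .$$
Then $d_1\lambda^\theta+(1-d_1)\Lambda^\theta<1$ for some $\theta>0$. By Lemma A.2, there is $\sigma\in(0,1/2)$ such that $\pi_t(1)^\theta$ has nonpositive drift while $\pi_t(1)\le\sigma$.

By Lemma A.1, $\pi_t(1)$ falls to at most $\sigma/2$ with positive probability. From there, the maximal inequality for nonnegative supermartingales shows that, with probability at least $1-2^{-\theta}$, it never exceeds $\sigma$. Regret is therefore linear. ∎

### B.2 Proof of Theorem 3.2: Upper Bound

By (4) and (A), $\Psi(1,d_2)>\Psi(1,1/G)\ge1$, so $\kappa_2<1$. By (4) and (B), $\lambda^{d_1}\Lambda^{1-d_1}>1$, so $\kappa_1>0$. If $\kappa_2>0$, then $\Psi(\kappa_2,d_1)<\Psi(\kappa_2,d_2)=1$. In all cases,
$$\kappa_2<\min\{1,\kappa_1\},$$
which proves $\gamma<1$.

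Fix $\kappa_2<\theta_2<\theta_1<\min\{1,\kappa_1\}$. We prove by induction on $|U|$ that, for every $U\ni1$ and every $\eta>0$,
$$\mathrm{Reg}^U_\mu(n)\le Cn^{1+\theta_2-\theta_1}\log n\qquad\text{whenever }\mu(1)\ge\eta .\tag{10}$$
In particular, (10) implies that $U$ is solved. It is trivial for $U=\{1\}$.

Let $|U|\ge2$. Since $d(q_1,q_j)\le d_1$ for $j\ne1$, Lemma A.3 applies to token 1 with exponent $\theta_1$. Fix a threshold $\sigma<\eta$ for which it holds. Call round $t$ *active* if $\pi_t(1)>\sigma$, so that round 0 is active. For $j\in U\setminus\{1\}$, let $N_j$ count the active rounds $t<n$ that are trials of $j$.

*Counting trials.* By induction, $U\setminus\{j\}$ is solved. Also $\kappa(d(q_j,q_1))\le\kappa_2<\theta_2$. Lemma A.4, with $\sigma$ in place of $\eta$, gives an integer $B\le C\log n$ with the following property. From any active round, with probability at least $cn^{-\theta_2}$, token $j$ has fewer than $B$ trials in the next $n$ rounds.

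Let $T_1=0$. Let $T_{k+1}$ be the first active round after the $B$-th trial of $j$ counted from round $T_k$, or $\infty$ if there is none. By the strong Markov property,
$$\Pr(T_{k+1}<n)\le(1-cn^{-\theta_2})\Pr(T_k<n).$$
Since $N_j\le B\cdot\#\{k:T_k<n\}$, we obtain
$$\mathbb EN_j\le Cn^{\theta_2}\log n .\tag{11}$$

*Active rounds.* By (5),
$$1-\pi_t(1\mid U)\le C\sum_{j\in U\setminus\{1\}}\Pr(\text{trial of }j\mid\pi_t).$$
So active rounds contribute at most $C\sum_j\mathbb EN_j$ to regret.

*Inactive rounds.* Each maximal stretch of inactive rounds follows an active round in which token 1 loses mass. Some other token $j$ gains mass in that round, which is therefore a trial of $j$. Hence at most $\sum_jN_j$ stretches begin before time $n$.

Each stretch begins with $\pi(1)\in[\lambda\sigma,\sigma]$. By Lemma A.3 and the strong Markov property, inactive rounds contribute at most $Cn^{1-\theta_1}\sum_j\mathbb EN_j$.

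Together with (11), these two estimates prove (10). Finally take $U=\mathcal A$, and let $\theta_2\downarrow\kappa_2$ and $\theta_1\uparrow\min\{1,\kappa_1\}$. ∎

### B.3 Proof of Theorem 3.2: Lower Bound

Let $V=2$. Fix $\theta_1>\kappa_1$. Fix $\theta_2\in(0,\kappa_2)$ if $\kappa_2>0$, and put $\theta_2=0$ otherwise. Choose $\sigma<\min\{\pi_0(2),\lambda/2\}$ so that Lemma A.3 holds for token 2 with exponent $\theta_2$. Its conclusion is trivial when $\theta_2=0$. Define
$$I=\{\pi:\sigma<\pi(2)\le1/2\},\qquad N=\mathbb E\,\#\{t<n/2:\pi_t\in I\}.$$

*The process visits $I$ often.* By the upper bound, the expected number of rounds $t<n/2$ with $\pi_t(2)>\sigma$ is at most $\mathrm{Reg}(n)/\sigma=o(n)$.

Every maximal stretch with $\pi_t(2)\le\sigma$ is immediately preceded by a policy with $\sigma<\pi(2)\le\sigma/\lambda$, which lies in $I$. Lemma A.3 thus gives $n/2-o(n)\le CNn^{1-\theta_2}$. For large $n$, it follows that
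$$N\ge cn^{\theta_2},\qquad\mathrm{Reg}(n)\ge\sigma N\ge cn^{\theta_2}.\tag{12}$$

*Each visit puts the best token at risk.* Apply Lemma A.4 with $j=1$, $a=2$ and $\eta=1/2$. There is a positive integer $C_0$ such that the event
$$E_t=\{\pi_t\in I\}\cap\{\pi_{t'}(1)<1/2\text{ for all }t+C_0\le t'\le t+n\}$$
has probability at least $cn^{-\theta_1}\Pr(\pi_t\in I)$.

Policies in $I$ have $\pi(1)\ge1/2$, so at most $C_0$ of the events $E_t$ with $t<n/2$ can occur together. Their union therefore has probability at least $cn^{-\theta_1}N/C_0$. On this union,
$$\sum_{t<n}(1-\pi_t(1))\ge(n/2-C_0)/2 .$$
Hence $\mathrm{Reg}(n)\ge cn^{1+\theta_2-\theta_1}$ for large $n$. Combining this with (12) and letting $\theta_i\to\kappa_i$ gives $\mathrm{Reg}(n)\ge n^{\gamma-o(1)}$. ∎

## Appendix C. Optimizing the Region

### C.1 Proof of Theorem 4.1

*Part 1.* The function $F(x)=x+(G-1)x^{1-G}$ is strictly convex. For $G\ge3$ it satisfies $F(1)=G$, $F(G-1)<G$ and $F(G)>G$. So $x_G\in(G-1,G)$ exists and is unique, and for $x>1$ we have $F(x)\ge G$ exactly when $x\ge x_G$.

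For an admissible region, put $x=1/\lambda>1$. Condition (B) gives $\Lambda\ge x^{G-1}$, and then (A) gives $F(x)\ge G$. Hence $x\ge x_G$ and $\Lambda\ge x_G^{G-1}$. The pair $(\lambda^\star,\Lambda^\star)$ satisfies both conditions with equality.

*Part 2.* For an admissible region, write
$$\alpha=\log(1/\lambda)\ge\log x_G,\qquad m=(\log\Lambda)/\alpha\in[G-1,\infty].$$
The function $z_m(d)=\alpha\kappa(d)$ depends only on $m$ and $d$. It is nondecreasing in $m$, because $\Psi$ decreases with $\Lambda$. We have $z_\infty(d)=\log(1/d)$.

For finite $m$ and $d<m/(m+1)$, the value $z=z_m(d)$ is the positive root of $de^z+(1-d)e^{-mz}=1$. Equivalently,
$$\log(1/d)=z-\log(1-e^{-mz})+\log(1-e^{-(m+1)z}).$$
This root tends to zero as $d\uparrow m/(m+1)$. With $\phi(x)=x/(e^x-1)$, the derivative of the right side in $z$ is
$$g(m,z)=1+\frac{\phi((m+1)z)-\phi(mz)}z=1+\int_m^{m+1}\phi'(xz)\,\mathrm dx .$$
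Set $g(\infty,z)=1$.

Now $\phi(x)=\frac x2\coth\frac x2-\frac x2$, and
$$(y\coth y)''=\frac{2(y\coth y-1)}{\sinh^2y}>0 .$$
So $\phi'$ increases from $-1/2$ to $0$ on $(0,\infty)$. It follows that $g\in[1/2,1]$ and that $g$ is nondecreasing in both arguments.

On a close instance, $d_1\ge1/G$ and (A) give $\kappa_1\le1$. Also $d_2\le1-1/G$, which is at most $m/(m+1)$ for finite $m$. Therefore
$$1-\gamma=\kappa_1-\kappa_2=\frac1\alpha\int_{d_1}^{d_2}\frac{\mathrm dy}{y\,g(m,z_m(y))}.\tag{13}$$
The right side is nonincreasing in $\alpha$ and in $m$. It is largest at $\alpha=\log x_G$ and $m=G-1$, which correspond to $(\lambda^\star,\Lambda^\star)$.

*Part 3.* As $G\to\infty$, we have $d_i\to1-q_i$, so the instance is eventually close. Fix $\bar d\in(1-q_2,1)$ and $m_0$ with $m_0/(m_0+1)>\bar d$. For large $G$ and all $y\in[d_1,d_2]$,
$$z_{G-1}(y)\ge z_{m_0}(\bar d)>0 .$$
Hence $g(G-1,z_{G-1}(y))\to1$ uniformly in $y$. Since $\log x_G/\log G\to1$, the claim follows from (13). ∎

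### C.2 Proof of Corollary 4.2

For $0<r<1$, the function $\max\{\ell(p),rp\}$ is a region with lower slope $r$. Its value at 1 is less than 1, because $\ell(1)$ is $1-\delta$ for Binary-TV and $e^{-\delta}$ for Binary-KL. Its upper slope is therefore infinite.

Condition (B) then holds, and (A) holds exactly when $r\le1/G$. Theorem 3.1 gives the claim about larger floors. At $r=1/G$ we have $\kappa(d)=\log(1/d)/\log G$, which gives the stated exponent.

On a close instance, $1-\gamma=\log(d_2/d_1)/\log G$. By (13), together with $g\ge1/2$ and $x_G>G-1$,
$$1-\gamma^\star\le\frac{2\log(d_2/d_1)}{\log(G-1)}.$$
This proves the inequality. The limit follows from $d_i\to1-q_i$ and part 3 of Theorem 4.1. ∎
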